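# The Minimax Risk of Convex Semi-Asynchronous Federated Learning with Noisy Gradients on Every Arrival Trace, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

***Abstract*—In semi-asynchronous federated learning (FL), clients deliver stochastic gradients at unequal and changing rates. This work determines, up to logarithmic factors, the smallest worst-case excess loss attainable on any given trace of arrivals. The setting is that of convex, smooth and arbitrarily heterogeneous local losses, gradient noise of bounded variance, and unrestricted dimension. The answer is the value of an explicit convex program in which staleness and noise are coupled. Given a target accuracy and the problem constants, a cached-gradient algorithm attains it without knowing future arrivals. The converse covers randomized protocols that know the whole trace and take adaptive local steps. For strongly convex losses whose condition number is at least the number of clients, restarting the algorithm is optimal on every trace, up to a constant in the squared distance and a logarithmic change in the condition number. As an application, consider $N$ clients that each upload $m$ gradients over staggered two-ray fading links, with $N\le m\le N^6$. Their minimax risk is $(Nm)^{-3/7}$ up to logarithms, rather than the usual $(Nm)^{-1/2}$.**

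***Index Terms*—Data heterogeneity, federated learning, minimax risk, semi-asynchronous update**

## I. Introduction

Wireless FL must cope with scarce bandwidth, unequal devices and unequal data at once. Semi-asynchronous aggregation responds by updating the model after only some clients have reported. Chen, Yi, Shin and Nallanathan [1] combine this with a cache of past gradients and adapt the *synchronous degree*, the number of reports per round. They bound the final loss of their algorithm by a weighted sum of squared staleness. Like Xu and Wang [2], they conclude that participation should grow during training.

An upper bound for one algorithm does not say what a pattern of arrivals is worth. A better algorithm might extract much more from the same uploads, and might rank two control policies differently. The underlying question is how small the final loss can be made, given who reports, when, and with how many samples.

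For synchronous rounds and arbitrarily heterogeneous convex losses, accelerated mini-batch SGD is optimal [3]. Lower bounds for delays and general dependency graphs are known when all clients share one loss [4], [5]. For heterogeneous non-convex losses, optimal time complexities have been found for fixed speeds [6] and changing speeds [7], [8]. Those lower bounds constrain only the smoothness of the average loss, and the matching methods hear from every client in each cycle.

When each local loss is smooth, as in [1], a cached gradient can stand in for a slow client. Analyses of caching and irregular participation give upper bounds for particular methods [1], [9], [10], and lower bounds are known for block-cyclic data [11]. Multi-rate methods refresh different terms at prescribed frequencies [12], [13]. To our knowledge, the minimax risk of noisy, heterogeneous convex FL on a general trace has not been characterized. Table I summarizes the comparison.

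**TABLE I. Comparison with related works**

| Works | Heterogeneous data | Arrival pattern | Losses | Lower bound |
|---|---|---|---|---|
| [1], [9], [10] | ✓ | irregular | various | not for each trace |
| [3] | ✓ | synchronous | convex | ✓ |
| [4], [5] | ✗ | graphs, delays | convex | ✓ |
| [6]–[8] | ✓ | fixed or changing speeds | non-convex, smooth average | ✓ |
| This work | ✓ | every trace | convex, each smooth | up to logarithms |

The contributions are as follows.

- We give an accelerated cached-gradient algorithm for convex smooth losses. It refreshes a client's cache when the age of its batch times the precision of that batch passes a threshold.
- We prove a converse for every trace, in sufficiently high dimension. Before this algorithm stops, no protocol can guarantee an error smaller than its target by more than a logarithmic factor.
- We express the minimax risk, up to logarithms, as a convex program. We also treat strongly convex losses with condition number at least $N$.
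- We show that the costs of staleness and noise cannot be computed separately and added. On a fading trace, their interaction produces the exponent $3/7$.

Section II presents the model and the algorithm, and Section III analyzes convergence. Section IV proves optimality. Section V evaluates two families of traces, and Section VI concludes. Throughout, $c$ and $C$ are positive absolute constants, and $\asymp$ denotes equality up to such constants.

## II. System Model and Learning Mechanism

A server and $N\ge2$ clients minimize

$$\mathcal L(\mathbf x)=\frac1N\sum_{n=1}^N\mathcal L_n(\mathbf x),\qquad \mathbf x\in\mathbb R^d. \tag{1}$$

Client $n$ accesses $\mathcal L_n$ only through a stochastic gradient oracle whose variance is at most $\varsigma_n^2>0$.

### A. Arrival Model

A *trace* is a finite family of jobs. Job $j$ has a client $n_j$, an issue round $s_j$, a return round $e_j$, and a budget of $I_j\ge1$ oracle calls. Here $0\le s_j<e_j\le T$, and a client's next job is issued no earlier than its previous job returns. In each round the server receives the returning jobs, computes, and then issues new jobs.

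The synchronous degree $K_t$ is the number of jobs that return in round $t$. Any choice of degrees, bandwidths, processor speeds and channel gains in [1] produces a trace. We regard the trace as fixed, so it does not depend on the gradient samples.

The *precision* of job $j$ is $p_j=I_j/\varsigma_{n_j}^2$. A job is *inside* an interval of rounds $B$ if both $s_j$ and $e_j$ lie in $B$. We write

$$M_n(B)=\sum\{p_j:\ n_j=n,\ j\text{ inside }B\}. \tag{2}$$

### B. Age–Precision Semi-Asynchronous Learning

The algorithm performs $P$ model updates, called *ticks*, where $P\ge2$ is a power of two. A round may contain several ticks or none. Given a smoothness constant $\beta$ and a radius $R$, set

$$\mathcal H=\{1,2,4,\dots,2P\},\quad J=|\mathcal H|=\log_2P+2,\quad \rho=2^{16}J\beta,\quad \gamma=\frac{P^3}{N\beta^2R^2}. \tag{3}$$

Each client has a cached gradient $\mathcal G_n$ and an open *batch* attached to a model $\mathbf x_{o_n}$. A job belongs to the batch that is open when the job is issued, and makes all its calls at that batch's model. Let $M_n$ be the total precision of the returned jobs in the open batch.

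Tick $i$ takes a set $\mathcal C$ of clients and has three steps. Initially $\mathbf z_i=\mathbf x_0$ for $i\le0$, and all registers $\mathbf r_i$ are zero.

1. **Close.** For each $n\in\mathcal C$, replace $\mathcal G_n$ by the mean of the returned calls in the open batch. Unless this is the client's first batch, let $\hat\Delta$ be the change in $\mathcal G_n$, and let $\mathbf x_q$ be the model at which the old value was computed. Put $U=\{q+1,\dots,i-1\}$ and let $h$ be the least power of two with $h\ge|U|$. For each $i'\in U$, add $i'\hat\Delta$ to $\mathbf r_{i'+h}$.

2. **Update.** Define $\mathbf G_i$, $\mathbf z_i$ and $\mathbf x_i$ by
$$\mathbf G_i=\frac{i\sum_n\mathcal G_n+\mathbf r_i}{N},\qquad \rho\sum_{h\in\mathcal H}\frac{\mathbf z_i-\mathbf z_{i-h}}{h}=-\mathbf G_i,\qquad \mathbf x_i=\frac{(i-1)\mathbf x_{i-1}+2\mathbf z_i}{i+1}. \tag{4}$$

3. **Open.** For each $n\in\mathcal C$, open an empty batch with $o_n=i$.

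**Algorithm 1: Age–Precision Semi-Asynchronous FL**

> Set $u=0$, and open an empty batch with $o_n=0$ for every client. In each round:
>
> 1. Add each returning job to its batch. Discard it if that batch is already closed.
> 2. If $u=0$ and $\sum_n1/M_n\le N/(\gamma P)$, execute tick 1 with all clients and set $u=1$.
> 3. While $1\le u<P$:
>    - Compute the ages $\alpha_n=u+1-o_n$ and the set $\mathcal C=\{n:\alpha_nM_n\ge\gamma\}$.
>    - If $\sum_{n\notin\mathcal C}\alpha_n^2>N$, leave the loop.
>    - Otherwise execute tick $u+1$ with $\mathcal C$ and increase $u$ by one.
> 4. If $u=P$, output $\mathbf x_P$ and stop. Otherwise issue this round's jobs.

Here $1/0=\infty$. All timing decisions depend only on the past of the trace.

Several ingredients come from earlier work. The cache is that of [1], [9], and the test in line 2 is the harmonic-mean test of [6]. The registers implement a delayed form of gradient extrapolation [14]. The mixture of lags in (4) is due to Zhang and Jaillet [13]. The rule in line 3 is what makes the method near-optimal on every noisy trace.

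### C. Problem Formulation

A *protocol* may know the whole trace and all problem constants, and may use shared randomness. Each query of job $j$ may depend on the earlier calls of that job and on all calls of the jobs returned by round $s_j$. The output $\hat{\mathbf x}$ may depend on all calls. Messages and computation are unrestricted, so local SGD is included. The minimax risk of the trace is

$$\mathcal R=\sup_d\ \inf_{\text{protocol}}\ \sup_{\text{instance}}\ \mathbb E[\mathcal L(\hat{\mathbf x})-\mathcal L^*], \tag{5}$$

where the instances satisfy Assumptions 1 and 2 below.

To describe $\mathcal R$, give the jobs weights $w_j\ge0$ that sum to one for each client. Let $W_n^+(t)$ and $W_n^-(t)$ be the total weights of client $n$'s jobs issued and returned, respectively, by round $t$. The common progress is $W(t)=\min_nW_n^-(t)$, and the *lead* of client $n$ is $W_n^+(t)-W(t)$. Define

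$$D(w)=\max_t\frac1N\sum_n\big(W_n^+(t)-W(t)\big)^2,\qquad V(w)=\frac1{N^2}\sum_j\frac{w_j^2}{p_j}, \tag{6}$$

$$\mathcal E=\min\Big\{\beta R^2,\ \inf_w\big[\beta R^2D(w)+R\sqrt{V(w)}\big]\Big\}. \tag{7}$$

The infimum is $\infty$ if some client has no job. It is a convex program, since every lead is nonnegative and convex in $w$. A small $V$ requires each client's weight to follow its own samples. A small $D$ requires all clients to spend their weights together.

## III. Convergence Analysis

**Assumption 1.** Each $\mathcal L_n$ is convex and $\beta$-smooth, and $\mathcal L$ has a minimizer $\mathbf x^*$ with $\|\mathbf x^*\|\le R$.

**Assumption 2.** An oracle answer is a function of the client, the query point and a fresh independent seed. For client $n$, it has mean $\nabla\mathcal L_n$ at the query point and variance at most $\varsigma_n^2$.

We assume no bound on staleness, gradient norms or data heterogeneity.

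Suppose that Algorithm 1 stops, and fix a client. We use the following notation and suppress the client index.

- Its batches opened before tick $P$ are attached to ticks $0=q_0<q_1=1<\dots<q_{\bar k}<P$. Put $q_{\bar k+1}=P$.
- For $0\le k\le\bar k+1$, let $c_k$ be the tick at which batch $k$ closes, with $c_k=P+1$ if there is none. A closed batch has $c_k=q_{k+1}$, and $\sigma_k^2$ denotes the reciprocal of its precision.
- For $1\le k\le\bar k+1$, the *window* is $U_k=\{q_{k-1}+1,\dots,c_k-1\}$. Its *lag* $h_k$ is the least power of two with $h_k\ge|U_k|$.
- Put $h_0=1$ and $H_k=2\max(h_k,h_{k+1})\in\mathcal H$.

**Lemma 1.** *Over all clients, at most $1536N/h^2$ windows of lag $h$ contain any given tick. Moreover, summing over all closed batches of all clients,*

$$\sum H_k^2\sigma_k^2\le2^{13}NP/\gamma. \tag{8}$$

*Proof.* See Appendix A. □

**Theorem 1.** *Let the local losses be convex and $\beta$-smooth, let $\mathbf x^*$ minimize $\mathcal L$, and let Assumption 2 hold. For any $R>0$, on any trace on which Algorithm 1 stops,*

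$$\mathbb E[\mathcal L(\mathbf x_P)-\mathcal L^*]\le\frac{2^{16}J^2\beta\big(\|\mathbf x_0-\mathbf x^*\|^2+R^2\big)}{P^2}. \tag{9}$$

*Proof.* See Appendix B. □

**Remark 1.** The sum of squared staleness, which enters the bound of [1] as an error term, here acts as a constraint that sets the pace of the updates. The threshold $\alpha_nM_n\ge\gamma$ accepts a less precise batch from a client that has been waiting longer.

## IV. Optimality on Every Trace

### A. Problem Analysis

If Algorithm 1 has not stopped, the rounds can be divided into blocks, each of which lacks information from some group of clients.

**Lemma 2.** *Suppose that Algorithm 1 starts in round $t_1$ and has not stopped by the end of round $t_2\ge t_1$. Then $[t_1,t_2]$ splits into consecutive blocks. Each block $B$ has an integer $h\ge1$ and two probability vectors $b,b'$ on the clients, with disjoint supports, such that*

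$$N\sum_nb_n^2M_n(B)\le12J\gamma h. \tag{10}$$

*The first block has $h=P$, and the other values of $h$ sum to at most $P$. Every block except possibly the first also satisfies*

$$N\max_n\max(b_n,b_n')\le12Jh^2. \tag{11}$$

*If $P^2\ge N$, the first block satisfies (11) as well.*

*Proof.* See Appendix C. □

### B. Converse

We state the converse for a restarted scheme, so that it covers both convex and strongly convex losses. Run $r=0,1,\dots$ executes Algorithm 1 with a common $P$ and radius $R_r=32^{-r}R$. Run 0 starts at $\mathbf 0$. Each later run starts from the preceding output, in the round that produced it, and uses only the jobs issued from then on.

**Theorem 2.** *Suppose that exactly $r$ runs are completed on the trace. If $r\ge1$, assume $P^2\ge N$. Put*

$$Q=J+\lceil\log_2(r+1)\rceil,\qquad \nu=\frac{\beta}{2^{11}JQ^2P^2}. \tag{12}$$

*In every sufficiently large dimension, every protocol has*

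$$\mathbb E\|\hat{\mathbf x}-\mathbf x^*\|^2\ge cR_r^2$$

*on some instance that satisfies Assumptions 1 and 2 and has $\nu/2$-strongly convex local losses. In particular, if Algorithm 1 does not stop on the trace, then $\mathcal R\ge c\beta R^2/(J^3P^2)$.*

*Proof.* See Appendix D. □

**Remark 2.** Let $\varepsilon=2^{17}J^2\beta R^2/P^2$ and $\mathbf x_0=\mathbf 0$. Algorithm 1 guarantees error $\varepsilon$ in the round in which it stops. By Theorem 2, applied to the truncated trace, no protocol guarantees $c\varepsilon/J^5$ one round earlier. Knowledge of future arrivals and adaptive local steps therefore gain at most this logarithmic factor.

### C. The Value of a Control Policy

**Theorem 3.** *For every trace, with $\Lambda=\log_2(4\beta R^2/\mathcal E)$,*

$$c\,\Lambda^{-4}\,\mathcal E\ \le\ \mathcal R\ \le\ C\,\Lambda^{3}\,\mathcal E. \tag{13}$$

*Proof.* See Appendix E. □

The factors in (13) have no further dependence on the number of clients, the number of rounds or the delays. Up to these factors, choosing degrees and bandwidths to minimize the minimax risk means minimizing (7) over the traces that fit the time budget. Since $V$ is jointly convex in weights and precisions, (6) also gives a tractable criterion for allocating samples.

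The instance in (5) may depend on the trace. The converse thus does not cover the gain from random client selection that is hidden from the instance, which can be substantial [15].

### D. Strongly Convex Losses

**Theorem 4.** *Let $\kappa=\beta/\mu\ge N$, and let $P$ be the least power of two with $P^2\ge2^{28}J^2\kappa$. Suppose that exactly $r$ runs are completed on the trace. Under Assumptions 1 and 2:*

1. *If $\mathcal L$ is $\mu$-strongly convex, the latest output $\mathbf x$ satisfies $\mathbb E\|\mathbf x-\mathbf x^*\|^2\le R_r^2$, where $\mathbf x=\mathbf 0$ if $r=0$.*
2. *In sufficiently large dimension, every protocol has $\mathbb E\|\hat{\mathbf x}-\mathbf x^*\|^2\ge cR_r^2$ on some instance whose local losses are strongly convex with modulus at least $c\mu/\log^5(2\kappa(r+1))$.*

*Proof.* Different runs use independent seeds. If run $r'$ starts at mean squared distance at most $R_{r'}^2$, then by (9) it ends at mean squared distance at most $2^{18}J^2\kappa R_{r'}^2/P^2\le R_{r'+1}^2$. This proves the first part. For the second, apply Theorem 2 with $N\le P^2\le2^{30}J^2\kappa$ and $J=O(\log2\kappa)$. □

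**Remark 3.** Every run has $P$ ticks, while $\gamma$ grows by a factor $2^{10}$ from one run to the next. This near-optimal scheme therefore asks for more information per update as training proceeds, which agrees with the advice of [1], [2].

## V. Analytical Examples

### A. Impact of the Synchronous Degree Pattern

Suppose that every client performs $m$ jobs of precision $p$. Its first job is issued in round 0, and each later one as soon as its predecessor returns. Uploads follow a fixed cyclic order, and round $t\ge1$ takes the next $K_t\in\{1,\dots,N\}$ of them.

**Proposition 1.** *For every such degree sequence,*

$$\mathcal E\asymp\min\Big\{\beta R^2,\ \frac{\beta R^2}{m^2}+\frac{R}{\sqrt{Nmp}}\Big\}.$$

*Proof.* See Appendix F. □

For convex losses under cyclic service, ascending, fixed and descending degrees thus have the same minimax risk up to logarithms.

### B. Impact of Fading

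Suppose that client $n$ uploads at the rate $2m\sin^2(\pi(s-n/N))$ at time $s\in[0,1]$. This models one period of two-ray fading at low signal-to-noise ratio, with staggered nulls. Jobs run back to back, contain one oracle call, and end when the integrated rate has grown by one. Rounds are the instants at which jobs start or end. Every client completes exactly $m$ jobs.

**Proposition 2.** *Let $\beta=R=\varsigma_n=1$ and $N\le m\le N^6$. Then $\mathcal E\asymp(Nm)^{-3/7}$. Hence the minimax risk equals $(Nm)^{-3/7}$ up to logarithmic factors.*

*Proof.* See Appendix G. □

Take $m=N$. The weights of Appendix G with $\delta=m^{-1/3}$ give $D=O(1/N)$, and uniform weights give $\sqrt V=1/N$. Each cost alone can therefore be made $O(1/N)$, yet the minimax risk is $N^{-6/7}$ up to logarithms. A method that waits for every client completes only $O(N^{1/3})$ updates on this trace, for which the accelerated rate is $N^{-2/3}$.

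## VI. Conclusion

For convex smooth losses and bounded-variance gradients, the convex program (7) gives the dimension-free minimax risk of every arrival trace up to logarithmic factors. A causal rule based on age and precision attains it. The analysis shows that the usefulness of a client's samples depends on what the other clients deliver at about the same time. Removing the logarithms, treating condition numbers below $N$, and covering hidden random scheduling remain open here. The numerical constants have not been optimized.

## Appendix

### A. Proof of Lemma 1

For $1\le i\le P$, let $\alpha_{n,i}=i-\max\{q_k:q_k<i\}$ be the age of client $n$ at tick $i$. At ticks 1 and 2 all ages equal one. For $i\ge3$, the test passed at tick $i-1$ says that $\sum_n(\alpha_{n,i}-1)^2\le N$. Hence $\sum_n\alpha_{n,i}^2\le4N$ at every tick.

A window consists of at most two stretches on which the age runs through $1,2,3,\dots$. Therefore

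$$\sum_{i\in U_k}\alpha_{n,i}^2\ge|U_k|^3/12\ge h_k^3/96.$$

Each tick lies in at most two windows of any one client. The windows of lag $h$ that contain tick $i$ lie in $(i-h,i+h)$. Their number is thus at most $96h^{-3}\cdot2\cdot2h\cdot4N=1536N/h^2$. Summing over all windows instead gives $\sum h_k^3\le768NP$.

By line 2 of Algorithm 1, the first batches contribute at most $4P^2\cdot N/(\gamma P)$ to (8). For a closed batch $k\ge1$, line 3 gives $\sigma_k^2\le(c_k-q_k)/\gamma\le h_k/\gamma$. Its contribution is at most $4(h_k^3+h_{k+1}^3)/\gamma$. The total is at most $(4+6144)NP/\gamma$, which proves (8).

### B. Proof of Theorem 1

Let $A_i=i(i+1)/2$, so that $A_i\mathbf x_i=\sum_{i'=1}^ii'\mathbf z_{i'}$. For each client, put $\mathbf g_k=\nabla\mathcal L_n(\mathbf x_{q_k})$ and $\Delta_k=\mathbf g_k-\mathbf g_{k-1}$. For $1\le i\le2P$, define

$$\bar{\mathbf G}_i=\frac1N\sum_n\Big[i\,\mathbb 1_{i\le P}\Big(\mathbf g_0+\sum_{k\ge1:\,c_k\le i}\Delta_k\Big)+\sum_{k:\,i-h_k\in U_k}(i-h_k)\Delta_k\Big].$$

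The set $U_k+h_k$ starts no earlier than $c_k$. So for $i\le P$, the vector $\bar{\mathbf G}_i$ is $\mathbf G_i$ with each batch mean replaced by the exact gradient.

For the analysis only, set $\mathbf G_i=\bar{\mathbf G}_i$ for $P<i\le2P$, and continue the recursion (4) for $\mathbf z_i$. Put

$$\Omega=\sum_{h\in\mathcal H}\frac1h\sum_{i=1}^{2P}\|\mathbf z_i-\mathbf z_{i-h}\|^2.$$

All these vectors have finite second moments.

*The server update.* By (4),

$$\langle\mathbf G_i,\mathbf z_i-\mathbf x^*\rangle=\sum_{h\in\mathcal H}\frac{\rho}{2h}\big(\|\mathbf z_{i-h}-\mathbf x^*\|^2-\|\mathbf z_i-\mathbf x^*\|^2-\|\mathbf z_i-\mathbf z_{i-h}\|^2\big).$$

Telescoping for each $h$ gives

$$\sum_{i=1}^{2P}\langle\mathbf G_i,\mathbf z_i-\mathbf x^*\rangle\le\frac{\rho J}{2}\|\mathbf x_0-\mathbf x^*\|^2-\frac\rho2\Omega. \tag{14}$$

*The loss.* Every convex $\beta$-smooth function $f$ satisfies

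$$f(\mathbf x)-f(\mathbf y)\le\langle\nabla f(\mathbf x),\mathbf x-\mathbf y\rangle-\frac1{2\beta}\|\nabla f(\mathbf x)-\nabla f(\mathbf y)\|^2.$$

Apply this at $\mathbf x=\mathbf x_{q_k}$. Use $\mathbf y=\mathbf x_{q_{k-1}}$ with weight $A_{q_{k-1}}$, and $\mathbf y=\mathbf x^*$ with weight $A_{q_k}-A_{q_{k-1}}$. Summing over $k$ gives

$$A_P\big(\mathcal L_n(\mathbf x_P)-\mathcal L_n(\mathbf x^*)\big)\le\sum_{k=1}^{\bar k+1}\Big[\sum_{q_{k-1}<i\le q_k}i\langle\mathbf g_k,\mathbf z_i-\mathbf x^*\rangle-\frac{A_{q_{k-1}}}{2\beta}\|\Delta_k\|^2\Big].$$

At tick $i$, the gradient in this sum exceeds the exact cached gradient by $\sum_{k:\,i\in U_k}\Delta_k$. With $\mathbf Y_k=\sum_{i\in U_k}i(\mathbf z_i-\mathbf z_{i+h_k})$, we obtain

$$A_P(\mathcal L(\mathbf x_P)-\mathcal L^*)\le\sum_{i=1}^{2P}\langle\bar{\mathbf G}_i,\mathbf z_i-\mathbf x^*\rangle+\frac1N\sum_{n,k}\Big[\langle\Delta_k,\mathbf Y_k\rangle-\frac{A_{q_{k-1}}}{2\beta}\|\Delta_k\|^2\Big]. \tag{15}$$

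*Staleness.* Fix a window and write $q=q_{k-1}$, $h=h_k$ and $X=\sum_{i\in U_k}\|\mathbf z_i-\mathbf z_{i+h}\|^2$.

If $q\ge h$, then $\|\mathbf Y_k\|^2\le4q^2hX$. The bracket in (15) is at most $\beta\|\mathbf Y_k\|^2/(2A_q)\le4\beta hX$.

If $q<h$, call the window *early*. Then $\|\mathbf Y_k\|^2\le4h^3X$, so the bracket is at most $h^2\|\Delta_k\|^2/(4\beta)+4\beta hX$. For any $1\le q'\le P$, take $h'\in\mathcal H\cap[q',2q')$. Jensen's inequality gives

$$\|\mathbf x_{q'}-\mathbf x_0\|^2\le\frac2{q'}\sum_{i=1}^{q'}\|\mathbf z_i-\mathbf z_{i-h'}\|^2\le4\Omega.$$

Consequently $\|\Delta_k\|^2\le16\beta^2\Omega$. An early window of lag $h$ contains tick $\lceil h/2\rceil$ or tick $h$, so there are at most $3072N/h^2$ such windows.

By Lemma 1 and $J\ge3$, the last term of (15) is at most

$$(6144+12288J)\beta\Omega\le\rho\Omega/4. \tag{16}$$

*Noise.* Let $\boldsymbol\xi_k$ be the error of a closed batch mean. The composition of all batches is determined by the trace. Every $\mathbf z_i$ with $i<c_k$ is independent of the seeds of batch $k$, and so is that batch's query point. Ordered by closing tick, the errors are therefore martingale differences, with $\mathbb E\|\boldsymbol\xi_k\|^2\le\sigma_k^2$.

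The coefficient of $\boldsymbol\xi_k$ in $\mathbf G_i-\bar{\mathbf G}_i$ is deterministic and has absolute value at most $2P/N$. It vanishes outside

$$[c_k,c_{k+1})\cup(U_k+h_k)\cup(U_{k+1}+h_{k+1})\subseteq[c_k,c_k+H_k),$$

where $U_0=\emptyset$ and we used $c_{k+1}-c_k\le h_{k+1}$.

Let $\boldsymbol\Xi_i^h$ collect the terms of $\mathbf G_i-\bar{\mathbf G}_i$ with $H_k=h$. The support property implies $\mathbb E\langle\boldsymbol\Xi_i^h,\mathbf z_{i-h}-\mathbf x^*\rangle=0$. Young's inequality, orthogonality and (8) now give

$$\begin{aligned}
\mathbb E\sum_i\langle\bar{\mathbf G}_i-\mathbf G_i,\mathbf z_i-\mathbf x^*\rangle
&=-\mathbb E\sum_{h,i}\langle\boldsymbol\Xi_i^h,\mathbf z_i-\mathbf z_{i-h}\rangle\\
&\le\frac\rho4\mathbb E\Omega+\sum_{h,i}\frac h\rho\,\mathbb E\|\boldsymbol\Xi_i^h\|^2\\
&\le\frac\rho4\mathbb E\Omega+\frac{4P^2}{\rho N^2}\sum H_k^2\sigma_k^2\ \le\ \frac\rho4\mathbb E\Omega+\beta R^2.
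\end{aligned} \tag{17}$$

Combining (14)–(17) cancels $\Omega$. Dividing by $A_P\ge P^2/2$ proves (9).

### C. Proof of Lemma 2

Let the first block $B$ consist of the rounds before the one in which tick 1 is executed, or of all rounds if it is never executed. This block is nonempty, and $\sum_n1/M_n(B)>N/(\gamma P)$.

Put $b'$ on a client with the largest $M_n(B)$. On the other clients take $b_n\propto1/M_n(B)$. If one of them has $M_n(B)=0$, put $b$ on that client instead. Then $N\sum_nb_n^2M_n(B)\le2\gamma P$, which gives (10). Inequality (11) is immediate when $P^2\ge N$.

Construct the remaining blocks backward from $t=t_2$. Let $u\in[1,P-1]$ be the tick count at the end of round $t$. The loop in line 3 was left, so $\sum_{n\notin\mathcal C}\alpha_n^2>N$. Grouping the ages dyadically gives a power of two $h\le u$ and a set $S$ of clients outside $\mathcal C$ such that

$$\alpha_n\ge h\ \ (n\in S),\qquad |S|h^2\ge N/(4J).$$

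Let $t'$ be the round of tick $u+1-h$, and take $B=[t',t]$. For $n\in S$, the open batch was opened no later than that tick. It therefore contains all of the client's jobs inside $B$, and $M_n(B)\le\gamma/h$.

Let $b$ be uniform on $\min(|S|,\lfloor N/2\rfloor)\ge|S|/3$ members of $S$. Let $b'$ be uniform on a disjoint set of the same size. Then (10) and (11) hold.

Continue from round $t'-1$ until the first block is reached. The tick count in round $t'-1$ is at most $u-h$, so the values of $h$ sum to at most $P$.

### D. Proof of Theorem 2

We combine a chain whose links alternate between clients [16], an oracle that reveals a new direction with small probability [17], and a random rotation [15]. Assigning parts of such a chain to workers according to their changing speeds follows [7]. The unequal link lengths and shares used below keep every local loss $\beta$-smooth.

*1) Links.* Apply Lemma 2 to each completed run, up to the round before it stops, and to the unfinished run, up to round $T$. The resulting blocks partition $[0,T]$. There are at most $(r+1)(P+1)\le2^Q$ of them.

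The very first block receives link 1, with length $\ell_1=1$ and shares $b$. Every later block receives the next $2Q$ links, each of length $h/(4QP)$. Their shares alternate as $b',b,\dots,b',b$. Links with shares $b$ are called *guarded*.

Write $b_{n,i}$ for the share of client $n$ in link $i$, and $Z$ for the number of links. A link in run $r'$ has cap $\tau_i=\nu R_{r'}/2$. Apart from link 1, the links of each run have total length at most one. Put $\ell_{Z+1}=1$ and $a_i=\ell_i+\ell_{i+1}$.

*2) Losses.* For orthonormal vectors $\mathbf v_1,\dots,\mathbf v_Z$, define

$$y_i=\frac{\langle\mathbf v_i,\mathbf x\rangle}{\sqrt{a_i}},\qquad \omega(\mathbf x)=\sqrt{1+\|\mathbf x\|^2},\qquad \phi_i(s)=\int_0^{\max(s,0)}\min\Big(\tau_i,\frac{\nu s'}{\ell_i}\Big)ds'.$$

For a small $\delta>0$, let

$$\mathcal L_n(\mathbf x)=\frac\nu2\|\mathbf x\|^2-Nb_{n,1}\tau_1y_1+N\sum_{i=2}^Zb_{n,i}\,\phi_i\big(y_{i-1}-y_i-\delta\omega(\mathbf x)\big). \tag{18}$$

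First take $\delta=0$. We have $a_{i-1},a_i\ge\ell_i$, and each coordinate occurs in at most two links. By (11), the last sum is smooth with constant at most

$$4\nu\max_{i\ge2}Nb_{n,i}/\ell_i^2\le768JQ^2P^2\nu=3\beta/8.$$

Moreover $\|\nabla\omega\|\le1$ and $0\preceq\nabla^2\omega\preceq I$, while $\phi_i'$ is bounded and Lipschitz. A positive $\delta$ thus changes the upper and lower curvature bounds by $O(\delta)$, uniformly in $\mathbf x$ and $d$. For small $\delta$, every $\mathcal L_n$ is $\beta$-smooth and $\nu/2$-strongly convex.

Finally, $\mathcal L(\mathbf 0)=0$ and $\mathcal L(\mathbf x)\ge\frac\nu2\|\mathbf x\|^2-\tau_1\|\mathbf x\|$. Hence $\|\mathbf x^*\|\le R$.

*3) The last coordinate of the minimizer.* Take $\delta=0$ again. At the minimizer, put $f_1=\tau_1$, $f_{Z+1}=0$, and $f_i=\phi_i'(y_{i-1}-y_i)$ for $2\le i\le Z$. Optimality gives $f_i-f_{i+1}=\nu a_iy_i$. In particular, $y_Z\ge0$.

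Let $i_0$ be the last index with $f_{i_0}=\tau_{i_0}$, and suppose that it belongs to run $r'$. For $i>i_0$, we have $y_{i-1}\le y_i+\ell_if_i/\nu$. The numbers $E_i=\max(y_i,f_i/\nu)$ therefore satisfy

$$E_{i-1}\le(1+\ell_i)(1+a_{i-1})E_i,\qquad E_Z\le(1+a_Z)y_Z.$$

It follows that

$$R_{r'}/2\le E_{i_0}\le y_Z\exp\Big(3\sum_{i=i_0}^{Z+1}\ell_i\Big)\le y_Z\,e^{3(r-r'+3)}.$$

Since $e^3<32$, we get $y_Z\ge e^{-9}R_r/2$. By strong convexity, the minimizer is continuous in $\delta$. As $a_Z\ge1$, for small $\delta$ we have

$$\langle\mathbf v_Z,\mathbf x^*\rangle\ge e^{-9}R_r/3. \tag{19}$$

*4) Oracle.* Differentiating (18) gives $\nabla\mathcal L_n(\mathbf x)=\lambda\mathbf x+\sum_i\lambda_i\mathbf v_i$. The coefficients depend on $\mathbf x$ only through $\|\mathbf x\|$ and the $y_i$.

Let $\pi(\mathbf x)$ be the largest $i$ with $|y_i|>\delta\omega(\mathbf x)/2$, or zero if there is none. Then $\lambda_i=0$ for $i>\pi(\mathbf x)+1$. For $i=\pi(\mathbf x)+1\le Z$, we have $|\lambda_i|\le Nb_{n,i}\tau_i/\sqrt{\ell_i}$.

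If $b_{n,i}>0$ for this $i$, the oracle multiplies this one coefficient by $\mathbb 1_{\zeta\le\theta_{n,i}}/\theta_{n,i}$. Here the seed $\zeta$ is uniform on $[0,1]$, and

$$\theta_{n,i}=\min\Big\{1,\ \frac{N^2b_{n,i}^2\tau_i^2}{\ell_i\varsigma_n^2}\Big\}.$$

All other coefficients are returned exactly. This oracle satisfies Assumption 2. The *level* of an answer is the largest index $i$ whose coefficient is nonzero after this operation, or zero if there is none.

*5) Unrevealed directions stay hidden.* Draw the orthonormal frame uniformly at random, and let $\delta'=\frac\delta2\min_i\sqrt{a_i}$. We claim that, for large $d$, the following holds with probability at least $3/4$. Every query $\mathbf x$, and the output, satisfies

$$|\langle\mathbf v_i,\mathbf x\rangle|\le\delta'\|\mathbf x\|\quad\text{for all $i$ above the highest level among the answers available to it.} \tag{20}$$

Fix the seeds, the protocol's randomness and a job $j$. An observer reproduces the jobs returned by round $s_j$, in order of return, and then job $j$. After each query, the observer is told its inner products with all the $\mathbf v_i$. These determine the level of the answer. The observer is then told the vectors up to that level, and can compute the answer.

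Let $\mathcal S$ be the span of the past queries and the disclosed vectors. Its dimension is at most $d_0=Z+1+\sum_{j'}I_{j'}$. Given the observations, the law of the frame is invariant under orthogonal maps that fix $\mathcal S$ pointwise. This follows by induction, since each observation only restricts the symmetry group to the stabilizer of one more vector.

If a query adds a unit direction $\mathbf e\perp\mathcal S$, invariance gives $\mathbb E\langle\mathbf v_i,\mathbf e\rangle^2\le1/(d-d_0)$. Let $\chi^2$ be the sum of these squares over all $i$ and all added directions. Then $\mathbb E\chi^2\le Zd_0/(d-d_0)$.

Every query is a combination of disclosed vectors plus a vector $\mathbf u$ in the span of the added directions, which are orthonormal. If $\chi<1$, every undisclosed $\mathbf v_i$ therefore satisfies

$$|\langle\mathbf v_i,\mathbf x\rangle|\le\chi\|\mathbf u\|\le\chi(1-\chi^2)^{-1/2}\|\mathbf x\|.$$

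The last step compares the components of $\mathbf u$ and $\mathbf x$ orthogonal to the frame, which are equal. Markov's inequality and a union bound over the jobs and the output prove the claim.

Under (20), a call raises the highest available level by at most one. It raises that level to $i$ only if $b_{n,i}>0$ and $\zeta\le\theta_{n,i}$.

*6) Few calls pass guarded links.* Consider a call in a job inside block $B$. Call it *lucky* if $\zeta\le\theta_{n,i}$ for the guarded links $i$ of $B$, which all have the same threshold. These events are independent. In run $r'$, (10) bounds their expected number by

$$\frac{N^2\tau_i^2}{\ell_i}\sum_nb_n^2M_n(B)\le48JQP\cdot\frac{P^3}{\beta^2R_{r'}^2}\cdot\frac{\nu^2R_{r'}^2}{4}<2^{-18}.$$

A block thus has $Q$ or more lucky calls with probability at most $2^{-18Q}$. With probability at least $3/4$, the very first block has no lucky call and every other block has fewer than $Q$.

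Assume this event and (20). We show by induction that the jobs returned by the end of a block do not reach the level of its last link. This is clear for the first block.

Let a later block have links $z+1,\dots,z+2Q$. A job issued before this block starts below level $z$. It cannot reach level $z+2$, because no client holds both links $z+1$ and $z+2$. Order the jobs by return round. If level $z+2Q$ were reached by the end of the block, each of its $Q$ guarded levels would first be reached by a different lucky call inside the block. This is a contradiction.

With probability at least $1/2$, we therefore have

$$|\langle\mathbf v_Z,\hat{\mathbf x}\rangle|\le\delta'\big(R+\|\hat{\mathbf x}-\mathbf x^*\|\big).$$

For small $\delta$, (19) then gives $\|\hat{\mathbf x}-\mathbf x^*\|\ge e^{-9}R_r/5$. Averaging over the frame yields a fixed instance with the stated distance bound. For $r=0$, the bound on $\mathcal R$ follows from $\nu/2$-strong convexity and $Q=J$.

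### E. Proof of Theorem 3

We first record an inequality for any weights $w$. Let $B=[t,t']$, and let $V_B$ be the part of $V(w)$ due to jobs inside $B$. Set all cumulative weights to zero at round $-1$.

For each client, $W(t')-W(t-1)$ is at most its lead at round $t-1$ plus the weight of its jobs inside $B$. Average this with any probability vector $b$. The Cauchy–Schwarz inequality gives

$$W(t')-W(t-1)\le\Big(ND\sum_nb_n^2\Big)^{1/2}+N\Big(V_B\sum_nb_n^2M_n(B)\Big)^{1/2}. \tag{21}$$

The first term can be omitted when $t=0$.

*If Algorithm 1 does not stop, then $\mathcal E\ge\beta R^2/(100JP^2)$.* Sum (21) over the blocks of Lemma 2. Using (10), (11) and Cauchy–Schwarz,

$$1\le\sqrt{12J}\,\big(P\sqrt D+\sqrt{2N\gamma PV}\big).$$

Suppose that the objective in (7) is at most $\eta\beta R^2/P^2$. Then $P^2D\le\eta$ and $N\gamma PV\le\eta^2$. For $\eta=1/(100J)$, this contradicts the displayed inequality.

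*If Algorithm 1 stops, then $\mathcal E\le2^{11}J\beta R^2/P^2$.* Give closed batch $k$ the weight $(c_{k+1}-c_k)/P$. Divide it, in proportion to precision, among the jobs that entered the batch mean. These weights sum to one for each client, and (8) gives $V\le2^{13}\beta^2R^2/P^4$.

Consider a round that ends with $u<P$ ticks executed. Then $W\ge u/P$. A client whose open batch is $k$ has $W_n^+\le(c_{k+1}-1)/P$, so its lead is at most $h_{k+1}/P$. Its window $U_{k+1}$ contains tick $u+1$. After tick $P$, all leads vanish. Lemma 1 thus gives $D\le1536J/P^2$, which proves the claim.

For the upper bound in (13), suppose first that $\mathcal E\ge\beta R^2/1200$. The output $\mathbf 0$ then suffices, since its excess loss is at most $\beta R^2/2$. Otherwise take the largest power of two $P$ with $\mathcal E<\beta R^2/(100JP^2)$. Algorithm 1 stops, and Theorem 1 gives $\mathcal R\le CJ^3\mathcal E$.

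For the lower bound, take the smallest power of two $P\ge2$ with $2^{11}J\beta R^2/P^2<\mathcal E$. Algorithm 1 does not stop, and Theorem 2 gives $\mathcal R\ge c\mathcal E/J^4$. For both choices of $P$, we have $J=O(\Lambda)$.

### F. Proof of Proposition 1

Uniform weights give leads of at most $2/m$. They also minimize $V$, with value $1/(Nmp)$.

Conversely, split rounds $1,\dots,T$ greedily into intervals containing at most $N$ uploads each. There are at most $2m$ intervals, and no job is inside any of them. Summing (21) with uniform $b$ gives $D(w)\ge1/(2m)^2$ for every $w$.

### G. Proof of Proposition 2

Put $\delta=1/\lfloor(Nm)^{1/7}\rfloor$. The assumed range of $m$ gives $N\delta\ge1$ and $m\delta^3\ge1$.

*Lower bound.* Split time into $1/\delta$ slots of length $\delta$. Each slot contains the nulls of at least $N\delta/2$ clients. Each of these clients has at most $2\pi^2m\delta^3$ jobs inside the slot. Apply (21) with $b$ uniform on them, and sum over the slots:

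$$1\le\sqrt{2D/\delta^3}+2\pi\sqrt{Nm\delta V}.$$

Hence $D+\sqrt V\ge c\min\{\delta^3,(Nm\delta)^{-1/2}\}\asymp(Nm)^{-3/7}$.

*Upper bound.* Since $\mathcal E\le1$, we may assume $\delta\le1/20$. Let $\varrho_n(s)$ be the distance from $s-n/N$ to the nearest integer, and let $\bar\varrho_n=\max(\varrho_n,\delta)$.

For $s\in[1/2,1]$, put $s'=s$ if $\varrho_n(s)>2\delta$, and $s'=s-5\delta$ otherwise. Assign $s$ to the latest job of client $n$ returned by time $s'$. Give each job twice the measure of the instants assigned to it. These weights sum to one, and the common progress at time $s$ is at least $\max(2s-1,0)$.

We have $\varrho_n(s')\ge\max(2\delta,\bar\varrho_n(s))$. Within distance $\varrho_n(s')/2$ of $s'$, the upload rate is at least $2m\varrho_n(s')^2$. Since $m\varrho_n(s')^3\ge8$, the assigned job was issued within $1/(m\bar\varrho_n(s)^2)$ before $s'$. It remains the latest returned job for at most that long after $s'$.

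Each $s'$ arises from at most two instants $s$. The weight of the job assigned to $s$ is thus at most $C/(m\bar\varrho_n(s)^2)$. Therefore

$$V\le\frac C{N^2}\sum_n\int_{1/2}^1\frac{ds}{m\bar\varrho_n(s)^2}\le\frac C{Nm\delta}.$$

The job assigned to $s$ was issued at most $\min\{6\delta,\,21\delta^3/\bar\varrho_n(s)^2\}$ before $s$. Over a distance of $6\delta$, the function $\bar\varrho_n$ changes by at most a constant factor. The lead of client $n$ at any time $s$ is therefore at most $C\delta^3/\bar\varrho_n(s)^2$. The nulls are equally spaced and $N\delta\ge1$, so

$$D\le\max_s\frac CN\sum_n\frac{\delta^6}{\bar\varrho_n(s)^4}\le C\delta^3.$$

Thus $\mathcal E\le C(Nm)^{-3/7}$, and Theorem 3 gives the statement about the risk.
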